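\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{\Large A short proof of Wilks' theorem for the jackknife empirical likelihood of the categorical Gini correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hewage and Sang calibrated jackknife empirical likelihood (JEL) intervals for the categorical Gini correlation $\rho_g$ by a chi-squared limit. We derive this limit from two elementary lemmas, the central limit theorem and the law of large numbers. The proof uses no Lagrange multiplier, no convex hull argument and no limit theorem for $U$-statistics. The original assumption $\rho_g\neq0$ turns out to be insufficient in general. We show that the limit holds if and only if an explicit variance is positive, so the short proof covers every distribution for which the original conclusion is true. The assumption $\rho_g\ne0$ does suffice when the numerical variable is unbounded or has a density.
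\end{abstract}

\noindent{\bf Keywords:} Categorical Gini correlation; Jackknife empirical likelihood; Wilks' theorem; Degeneracy.

\vskip.2cm
\noindent\textit{MSC 2020 subject classification}: 62G20, 62H20

\section{Introduction}

The categorical Gini correlation of Dang \emph{et al.} \cite{Dang} quantifies how much of the dispersion of a random vector is explained by a class label. Let $\X\in\mathbb{R}^d$ have distribution $F$, not a point mass, and let $Y$ take the values $L_1,\dots,L_K$, $K\ge2$, with probabilities $p_k>0$. Write $F_k$ for the law of $\X$ given $Y=L_k$. The Gini covariance is the $p_k$-weighted mean of the energy distances \cite{SR} from $F_k$ to $F$. Dividing it by the Gini mean difference of $F$ gives $\rho_g\in[0,1]$, which vanishes exactly when $\X$ and $Y$ are independent.

Jing, Yuan and Zhou \cite{JYZ} introduced jackknife empirical likelihood (JEL), which treats jackknife pseudo-values as the data in Owen's empirical likelihood \cite{Owen}. They proved Wilks' theorem for non-degenerate $U$-statistics, and Peng and Tan \cite{PT} extended it to vector $U$-statistics and estimated constraints. Hewage and Sang \cite{HS} stated Wilks' theorem for $\rho_g$. Their argument computes the pseudo-values class by class, passes to a sum of two-sample $V$-statistics, examines its projections, and then appeals to the lemmas of \cite{JYZ}. Suresh \emph{et al.} \cite{SKG} recently treated a related measure, also through those lemmas.

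In this paper, we give a self-contained proof in about a page. Each pseudo-value for $\rho_g$ is a weighted difference of two pseudo-values of a Gini mean difference, one in the pooled sample and one in a single class. A second moment computation shows that these differ from independent variables by errors whose sum and sum of squares are bounded in probability. A deterministic inequality then compares the log-likelihood ratio with a squared $t$-statistic.

The tools have a history. The moment computation uses Hoeffding's decomposition \cite{Hoeffding}, which Arvesen \cite{Arvesen} brought to the jackknife. Pooled and within-class pseudo-values also appear in the $K$-sample test of \cite{SDZ}. The inequality is a finite-sample form of the familiar quadratic approximation, and its trial weights are those of Euclidean likelihood \cite{Owen}. Hjort, McKeague and Van Keilegom \cite{HMV} obtain that approximation by duality, assuming a convex hull condition. Namkoong \cite{Nam} obtains it from explicit weights and a convex conjugate bound, which is the closest argument to ours.

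The theorem of \cite{HS} is false for some distributions that satisfy its hypotheses, so it cannot be proved exactly as printed. We prove it under a non-degeneracy condition and show separately that this condition is necessary. Matsushita and Otsu \cite{MO} found a related loss of the chi-squared limit for JEL under nonstandard asymptotics.

Section \ref{sec:jel} sets up the JEL and states the results. Section \ref{sec:ex} gives examples that delimit them, and Section \ref{sec:con} concludes. The proofs are in the Appendix, with the short proof first.

\section{JEL for the categorical Gini correlation}\label{sec:jel}

\subsection{Categorical Gini correlation}

For a distribution $G$ on $\mathbb{R}^d$ and independent $\Z,\Z'\sim G$, put
\[
\Delta_G=\E\|\Z-\Z'\|,\qquad \phi_G(\x)=2\E\|\x-\Z\|-\Delta_G .
\]
Then $\Delta_G$ is the Gini mean difference of $G$, and $\E\phi_G(\Z)=\Delta_G$. We write $\Delta,\phi$ when $G=F$, and $\Delta_k,\phi_k$ when $G=F_k$. In this notation the correlation is given by \cite{Dang}
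\begin{equation}\label{rho}
(1-\rho_g)\Delta=\sum_{k=1}^Kp_k\Delta_k .
\end{equation}
Define
\begin{equation}\label{xi}
\xi=(1-\rho_g)\phi(\X)-\phi_k(\X)\ \text{ on }\{Y=L_k\},\qquad \sigma^2=\E\xi^2 .
\end{equation}
By (\ref{rho}), $\E\xi=0$. Since $\phi$ and $\phi_k$ are Lipschitz, $\sigma^2$ is finite whenever $\E\|\X\|^2$ is.

\subsection{Wilks' theorem for the categorical Gini correlation}

Let $(\X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\X,Y)$. Let $n_k$ be the size of class $k$ and $\hat p_k=n_k/n$. We work on the event that every $n_k\ge3$, whose probability tends to one. Let $U_n$ and $U_{n_k}$ be the averages of $\|\X_i-\X_j\|$ over the pairs $i<j$ in the whole sample and in class $k$, respectively. Following \cite{HS}, for a candidate value $\theta$ set
\[
W_n(\theta)=(1-\theta)U_n-\sum_{k=1}^K\hat p_kU_{n_k},\qquad
\hat V_i(\theta)=nW_n(\theta)-(n-1)W_{n-1}^{(-i)}(\theta),
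\]
where $W^{(-i)}_{n-1}$ is the same statistic computed without observation $i$. The JEL ratio is
\begin{equation}\label{R}
R(\theta)=\max\Big\{\prod_{i=1}^nn\pi_i:\ \pi_i\ge0,\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_i\hat V_i(\theta)=0\Big\},
\end{equation}
with $\max\emptyset=0$. Theorem 2.1 of \cite{HS} asserts that $-2\log R(\rho_g)\dto\chi_1^2$ under the following conditions.
\begin{description}
\item[C1.] $\E\|\X\|^2<\infty$;
\item[C2.] $\rho_g\ne0$;
\item[C3.] the proportions $n_k/n$ converge to limits that sum to one.
\end{description}
Condition \textbf{C3} is automatic, since $n_k/n\to p_k$ almost surely. The exact form of the assertion is as follows.

\begin{theorem}\label{main}
Assume \textbf{C1}.
\begin{enumerate}
\item[(a)] If $\sigma^2>0$, then $-2\log R(\rho_g)\dto\chi^2_1$ as $n\to\infty$.
\item[(b)] If $\sigma^2=0$, then $-2\log R(\rho_g)$ does not converge in distribution to $\chi_1^2$.
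\end{enumerate}
\end{theorem}

Part (a) is Wilks' theorem. It gives the set $\{\theta:-2\log R(\theta)\le\chi^2_{1,1-\alpha}\}$ asymptotic coverage $1-\alpha$. Part (b) is not used in its proof, and shows that no valid case has been lost. For the usual models, \textbf{C2} is enough.

\begin{proposition}\label{prop}
Assume \textbf{C1} and \textbf{C2}. If $\X$ has unbounded support, or if at least one $F_k$ has a Lebesgue density, then $\sigma^2>0$.
\end{proposition}

\section{Examples}\label{sec:ex}

Both examples have $d=1$, $K=2$ and $p_1=p_2=1/2$. The first shows that \textbf{C1}--\textbf{C3} do not imply the chi-squared limit.

\begin{example}\label{ex1}\rm
If $F_1$ and $F_2$ are distinct point masses, then $\rho_g=1$, every $\hat V_i(\rho_g)$ is zero, and $R(\rho_g)=1$. Excluding $\rho_g=1$ is not a remedy. Let $F_1$ put masses $1/3$ and $2/3$ at $-4$ and $1$, and let $F_2$ be its mirror image. Then $\Delta=8/3$ and $\Delta_1=\Delta_2=20/9$, so $\rho_g=1/6$. Moreover,
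\[
\phi(\pm4)=\tfrac{16}3,\quad\phi(\pm1)=\tfrac43,\quad
\phi_1(-4)=\phi_2(4)=\tfrac{40}9,\quad\phi_1(1)=\phi_2(-1)=\tfrac{10}9 .
\]
Hence $\xi=0$ almost surely, and Theorem \ref{main}(b) applies. The step of \cite{HS} that deduces non-degeneracy from \textbf{C2} fails here.
\end{example}

Our sampling scheme and deletion rule are those of Section 2 of \cite{HS}. The appendix of that paper instead keeps the $\hat p_k$ fixed when an observation is deleted, and \textbf{C3} might suggest class sizes fixed by design. Either change can destroy the limit, even when $\sigma^2>0$.

\begin{example}\label{ex2}\rm
Let $F_1$ be the point mass at $0$ and let $F_2$ be uniform on $\{-1,1\}$. Then $\Delta=3/4$, $\Delta_1=0$, $\Delta_2=1$ and $\rho_g=1/3$. The variable $\xi$ equals $1/6$ on class 1 and $-1/6$ on class 2, so Theorem \ref{main}(a) applies. If the $\hat p_k$ are kept fixed under deletion, the limit becomes $\chi_1^2/4$. If $n_1=n_2=n/2$ by design, the limit is $0$ under both deletion rules. The derivation ends the Appendix.
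\end{example}

\section{Conclusions and future work}\label{sec:con}

Wilks' theorem for $\rho_g$ reduces to one moment computation and one inequality, and under \textbf{C1} it holds precisely when $\sigma^2>0$. In an implementation, the class proportions should be recomputed after each deletion. We have not treated the adjusted and weighted versions of the JEL. It would also be useful to find a calibration that remains valid as $\sigma^2$ approaches zero.

\section{Appendix}

Throughout, $\rho=\rho_g$, $\hat V_i=\hat V_i(\rho_g)$ and $R=R(\rho_g)$. We write
\[
S=\sum_{i=1}^n\hat V_i,\qquad Q=\sum_{i=1}^n(\hat V_i-S/n)^2 .
\]

\subsection{The short proof}

The first lemma holds for arbitrary real numbers $\hat V_1,\dots,\hat V_n$.

\begin{lemma}\label{lemA}
If $Q>0$ and $\delta:=|S|\max_i|\hat V_i-S/n|/Q\le1/2$, then
\[
\big|-2\log R-S^2/Q\big|\le2\delta\,S^2/Q .
\]
\end{lemma}

\noindent\textbf{Proof.} Put $T=S^2/Q$ and $a_i=S(\hat V_i-S/n)/Q$. Then
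\[
|a_i|\le\delta,\qquad\sum a_i=0,\qquad\sum a_i^2=T,\qquad\sum a_i\hat V_i=S,
\]
so the weights $(1-a_i)/n$ are feasible in (\ref{R}). Any feasible weights satisfy $\sum n\pi_ia_i=-T$, so $x\le e^{x-1}$ gives $\prod n\pi_i(1+a_i)\le e^{-T}$. Therefore
\[
\sum\log(1-a_i)\le\log R\le-T-\sum\log(1+a_i).
\]
Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, both bounds are within $\delta T$ of $-T/2$.\qed

\begin{lemma}\label{lemB}
Let $\Z_1,\dots,\Z_m$, $m\ge3$, be i.i.d.\ from a distribution $G$ with finite second moment. Let $U_m$ be the average of $\|\Z_j-\Z_l\|$ over $j<l$, let $J_i=mU_m-(m-1)U_{m-1}^{(-i)}$, and let $\varepsilon_i=J_i-\phi_G(\Z_i)$. Then $\E(\sum\varepsilon_i)^2$ and $\E\sum\varepsilon_i^2$ are bounded by a constant that depends only on $G$.
\end{lemma}

\noindent\textbf{Proof.} For $j\ne l$ put $r_{jl}=\|\Z_j-\Z_l\|-\{\phi_G(\Z_j)+\phi_G(\Z_l)\}/2$, and let $c=\E r_{12}^2<\infty$. We have $\E(r_{jl}\mid\Z_j)=0$, so the $r_{jl}$ with $j<l$ are orthogonal. Also
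\[
mU_m=\sum_j\phi_G(\Z_j)+\frac2{m-1}\sum_{j<l}r_{jl}.
\]
Subtracting the same identity for the sample without $\Z_i$, and then summing over $i$, gives
\begin{equation}\label{eps}
\varepsilon_i=\frac2{m-1}\sum_{j\ne i}r_{ij}-\frac2{(m-1)(m-2)}\sum_{\substack{j<l\\ j,l\ne i}}r_{jl},
\qquad\sum_i\varepsilon_i=\frac2{m-1}\sum_{j<l}r_{jl}.
\end{equation}
By orthogonality,
\[
\E\Big(\sum\varepsilon_i\Big)^2=\frac{2mc}{m-1}\le3c,\qquad
\E\sum\varepsilon_i^2=\frac{4mc}{m-1}+\frac{2mc}{(m-1)(m-2)}\le9c .
\]
\qed

\noindent\textbf{Proof of Theorem \ref{main}(a)}

We have $nW_n(\rho)=(1-\rho)nU_n-\sum_kn_kU_{n_k}$, and deleting an observation changes only its own class's term in the last sum. Hence
\begin{equation}\label{split}
\hat V_i=(1-\rho)J_i-J_i^*,
\end{equation}
where $J_i$ and $J_i^*$ are the pseudo-values of Lemma \ref{lemB} for $\X_i$ in the pooled sample and in its own class. Let $\xi_i$ be the value of (\ref{xi}) at $(\X_i,Y_i)$. Apply Lemma \ref{lemB} to the pooled sample and, conditionally on the labels, to each class. Its bounds do not depend on the sample size, so Markov's inequality gives
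\begin{equation}\label{lin}
\hat V_i=\xi_i+e_i,\qquad\sum e_i=O_p(1),\qquad\sum e_i^2=O_p(1).
\end{equation}

The $\xi_i$ are i.i.d.\ with mean zero and variance $\sigma^2$. Thus $n^{-1/2}\sum\xi_i\dto N(0,\sigma^2)$ and $n^{-1}\sum\xi_i^2\pto\sigma^2$. Also $\max|\xi_i|=o_p(\sqrt n)$, because $nP(|\xi|>t\sqrt n)\le t^{-2}\E[\xi^2;\,|\xi|>t\sqrt n]\to0$ for every $t>0$. By (\ref{lin}) and the triangle inequality in $\mathbb{R}^n$, these three facts pass to the $\hat V_i$:
\[
S/\sqrt n\dto N(0,\sigma^2),\qquad Q/n\pto\sigma^2,\qquad\max|\hat V_i|=o_p(\sqrt n).
\]
Since $\sigma^2>0$, it follows that $\delta\pto0$ and $S^2/Q\dto\chi_1^2$. Lemma \ref{lemA} completes the proof.\qed

\subsection{The scope of the theorem}

Nothing in this subsection is needed for Theorem \ref{main}(a).

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(b)}

If all $\Delta_k$ vanish, then $\rho=1$, all $\hat V_i$ vanish, and $R=1$. Otherwise $\tau=\sum_k(1-p_k)\Delta_k>0$. We find the limit law and show that it is not $\chi_1^2$.

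By Schoenberg's theorem \cite{Sch}, there is a map $\Phi$ from $\mathbb{R}^d$ into a separable real Hilbert space $H$ with $\|\Phi(\x)-\Phi(\y)\|^2=2\|\x-\y\|$. In the setting of Lemma \ref{lemB}, put $u_j=\Phi(\Z_j)-\E\Phi(\Z_j)$ and $s=\sum u_j$. Expanding squares gives $\phi_G(\Z_j)=\|u_j\|^2$ and $r_{jl}=-\langle u_j,u_l\rangle$. In particular, $\E\|u_j\|^2=\Delta_G$ and $\E\|u_j\|^4<\infty$. Now (\ref{eps}) reads
\begin{equation}\label{hil}
\sum_j\varepsilon_j=\frac{\sum_j\|u_j\|^2-\|s\|^2}{m-1},\qquad
\varepsilon_i=-\frac{2\langle u_i,s\rangle}{m-2}+\frac{2\|u_i\|^2-\sum_j\varepsilon_j}{m-2}.
\end{equation}
The squares of the last fraction sum over $i$ to $O_p(1/m)$.

Let $\mu$ and $\mu_k$ be the means of $\Phi$ under $F$ and $F_k$. Let $\eta_i\in H^{K+1}$ have components
\[
\Phi(\X_i)-\mu\quad\text{and}\quad p_k^{-1/2}\mathbf 1\{Y_i=L_k\}\{\Phi(\X_i)-\mu_k\},\quad k=1,\dots,K.
\]
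The $\eta_i$ are i.i.d.\ and centered, with a trace-class covariance operator $C$. Put $\Gamma_n=n^{-1/2}\sum\eta_i$, and let $A$ be the operator on $H^{K+1}$ that multiplies the first component by $\rho-1$ and fixes the others. By (\ref{rho}), $\E\langle\eta_1,A\eta_1\rangle=\tau$. Since $\sigma=0$, all $\xi_i$ vanish almost surely. So (\ref{split}), (\ref{hil}) and $n_k/n\to p_k$ give
\[
S=\langle\Gamma_n,A\Gamma_n\rangle-\tau+o_p(1),\qquad
\hat V_i=2n^{-1/2}\langle\eta_i,A\Gamma_n\rangle+b_i,\qquad\sum b_i^2=o_p(1).
\]
By the central limit theorem and the law of large numbers in Hilbert space \cite{LT}, $\Gamma_n$ converges in distribution to a centered Gaussian vector $\Gamma$ with covariance $C$, and $n^{-1}\sum\eta_i\otimes\eta_i\to C$ almost surely in Hilbert--Schmidt norm. As in part (a), $\max\|\eta_i\|=o_p(\sqrt n)$. Hence
\[
\max|\hat V_i|\pto0,\qquad(S,Q)\dto\big(\langle\Gamma,A\Gamma\rangle-\tau,\ 4\|C^{1/2}A\Gamma\|^2\big).
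\]
The self-adjoint trace-class operator $C^{1/2}AC^{1/2}$ has an orthonormal eigenbasis $(f_j)$, with eigenvalues satisfying $\sum|\lambda_j|<\infty$ and $\sum\lambda_j=\tau$. We may take $\Gamma=\sum\zeta_jC^{1/2}f_j$ with independent standard normal $\zeta_j$. Then $\|C^{1/2}A\Gamma\|^2$ equals $D=\sum\lambda_j^2\zeta_j^2$, which is positive almost surely because $\tau>0$. Thus $\delta\pto0$, and Lemma \ref{lemA} gives
\[
-2\log R\dto\Lambda=\frac{(\sum\lambda_j\zeta_j^2-\tau)^2}{4D}.
\]

Put $B=\sum|\lambda_j|\zeta_j^2$. For $t>0$ we have $t\tau\le tB+2t\sqrt{\Lambda D}\le tB+4t^2D+\Lambda/4$. Therefore
\[
\E e^{\Lambda/4}\ge e^{t\tau}\prod_j(1+2t|\lambda_j|+8t^2\lambda_j^2)^{-1/2}
\ge\exp\Big\{t\tau-\sum_j\log(1+3t|\lambda_j|)\Big\}.
\]
By dominated convergence, the last sum is $o(t)$ as $t\to\infty$. So $\E e^{\Lambda/4}=\infty$, whereas $\E e^{\chi_1^2/4}=\sqrt2$.\qed

\noindent\textbf{Proof of Proposition \ref{prop}}

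Suppose that $\sigma=0$. Then each $g_k=(1-\rho)\phi-\phi_k$ vanishes $F_k$-almost everywhere. As $\|\x\|\to\infty$, we have $g_k(\x)/\|\x\|\to-2\rho\ne0$. So every $F_k$ has bounded support, which settles the first case.

Now suppose also that some $F_k$ has a density. The gradient of a function in $W^{1,1}_{\rm loc}$ vanishes Lebesgue-almost everywhere on its zero set \cite[Lemma 7.7]{GT}. The weak derivatives of $\|\x\|$ up to order $d$ are locally integrable, so $g_k\in W^{d,1}_{\rm loc}$. Applying this fact repeatedly, all derivatives of $g_k$ up to order $d$ vanish $F_k$-almost everywhere.

If $d=1$, the equation $g_k'=0$ reads $2F_k-1=(1-\rho)(2F-1)$ in terms of distribution functions. Then $|2F_k-1|\le1-\rho<1$ holds $F_k$-almost everywhere. This is impossible, since the distribution function $F_k$ is uniform on $(0,1)$ under $F_k$.

If $d\ge2$, put $q=\lfloor d/2\rfloor$ and $P\nu(\x)=\int\|\x-\y\|^{1-2q}\,d\nu(\y)$. The Laplacian of $\|\x\|^a$ is $a(a+d-2)\|\x\|^{a-2}$, so the $q$th power of the Laplacian maps $\|\x\|$ to a nonzero multiple of $\|\x\|^{1-2q}$. Hence $PF_k=(1-\rho)PF$ holds $F_k$-almost everywhere. Choose a compact set $M$ with $F_k(M)>1-\rho$ on which it holds everywhere.

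We use Frostman's equilibrium theorem \cite[Chapter II]{Lan}. For the kernel $\|\x\|^{\beta-d}$, with $0<\beta\le2$ and $\beta<d$, a compact set of positive Lebesgue measure carries a finite measure whose potential is at most $1$ everywhere and equals $1$ Lebesgue-almost everywhere on the set. Our kernel has $\beta=d+1-2q\in\{1,2\}$ and $\beta<d$. If $\gamma$ is this measure for $M$, Tonelli's theorem gives the contradiction
\[
F_k(M)\le\int P\gamma\,dF_k=\int PF_k\,d\gamma=(1-\rho)\int PF\,d\gamma=(1-\rho)\int P\gamma\,dF\le1-\rho .
\]
\qed

\noindent\textbf{Derivation of Example \ref{ex2}}

If the $\hat p_l$ are kept fixed under deletion, then for $Y_i=L_k$ formula (\ref{split}) is replaced by
\begin{equation}\label{frozen}
\tilde V_i=(1-\rho)J_i-\sum_l\hat p_lU_{n_l}-\frac{n_k(n-1)}{n(n_k-1)}(J_i^*-U_{n_k}).
\end{equation}
By (\ref{eps}), the pseudo-values of Lemma \ref{lemB} average to $U_m$. So $\sum\tilde V_i=nW_n(\rho)=S$, and $U_{n_l}-\Delta_l=O_p(n^{-1/2})$. Since also $\hat p_l-p_l=O_p(n^{-1/2})$, Lemma \ref{lemB} gives $\sum(\tilde V_i-\tilde\xi_i)^2=O_p(1)$, where
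\[
\tilde\xi=\xi+\Delta_k-\sum_lp_l\Delta_l\quad\text{on }\{Y=L_k\}.
\]
When $\tilde\sigma^2=\E\tilde\xi^2>0$, the proof of Theorem \ref{main}(a) therefore yields the limit $(\sigma^2/\tilde\sigma^2)\chi_1^2$. For $\sigma^2>0$ this is $\chi_1^2$ if, for instance, all $\Delta_k$ are equal. In the example $|\xi|=1/6$ and $|\tilde\xi|=1/3$, so it is $\chi_1^2/4$.

Finally, let $n_1=n_2=n/2$ and put $N=\sum X_i=O_p(\sqrt n)$. Counting pairs gives
\[
U_n=\frac{3n^2-4N^2}{4n(n-1)},\qquad U_{n_1}=0,\qquad U_{n_2}=\frac{n^2-4N^2}{n(n-2)},
\]
so $S=nW_n(1/3)=O_p(1)$. The pseudo-values of Lemma \ref{lemB} equal $(2\sum_j\|\Z_i-\Z_j\|-mU_m)/(m-2)$, and the frequencies of the three values of $X$ converge. Hence (\ref{split}) and (\ref{frozen}) give $\max|\hat V_i-\xi_i|\pto0$ and $\max|\tilde V_i-\tilde\xi_i|\pto0$. Under either deletion rule $Q/n$ has a positive limit, and Lemma \ref{lemA} shows that the statistic tends to $0$ in probability.\qed

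\end{document}
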